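# Acceleration and its limits in over-parameterized non-linear systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent solves a system satisfying the PL\* condition at a rate set by the non-linear condition number of Liu, Zhu and Belkin. That number is a sum $\kappa+\nu$, where $\kappa$ reflects the conditioning of the tangent kernel and $\nu$ measures non-linearity. We ask how much of the cost $\nu$ is necessary when $\kappa$ is moderate. For $\nu\ge\kappa\ge\kappa_0$, with $\kappa_0$ an absolute constant, we show that the optimal number of queries needed to halve the residual is, up to constant factors,
$$\nu\,\exp\Big(-\Theta\big(\sqrt{(\ln\nu)/\kappa}\,\big)\Big).$$
The upper bound comes from a deterministic multi-scale extrapolation method and improves on the $O(\nu)$ guarantees of gradient descent and Gauss–Newton methods. The lower bound holds for all randomized algorithms, already for a single, globally uniformly conditioned equation. The same formula gives the complexity of finding stationary points of functions that are both Lipschitz and smooth.

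## 1 Introduction

Training a large model to interpolate its data amounts to solving a system of non-linear equations
$$\mathcal F(w)=y,\qquad \mathcal F:\mathbb R^m\to\mathbb R^n,\quad m>n,$$
usually by minimizing $\mathcal L(w)=\frac12\|\mathcal F(w)-y\|^2$. Liu, Zhu and Belkin [9] explain why this works without convexity. Suppose that $\mathcal F$ is $L$-Lipschitz and $\beta$-smooth, that the initial residual is $r=\|\mathcal F(w_0)-y\|$, and that $\mathcal L$ is $\mu$-PL\* in a suitable ball. Their Theorem 6 shows that each step of gradient descent (GD) multiplies the loss by at most $1-1/\kappa_{\mathcal F}$, where
$$\kappa_{\mathcal F}=\kappa+\nu,\qquad \kappa=\frac{L^2}{\mu},\qquad \nu=\frac{\beta r}{\mu}.$$
They also anticipate faster rates, in terms of this condition number, for accelerated methods.

**Two parts of the condition number.** If the eigenvalues of the tangent kernel lie in $[\mu,L^2]$, then $\kappa$ bounds its condition number. The term $\nu$ vanishes for linear systems, and it can be arbitrarily large while $\kappa$ stays bounded. Our question concerns this situation: *how hard is a strongly non-linear system all of whose linearizations are well conditioned?*

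**The optimal rate.** Let $T^*(\kappa,\nu)$ be the worst-case number of queries that the best algorithm needs to halve the residual. We prove that, for $\nu\ge\kappa\ge\kappa_0$,
$$c\,\nu\,e^{-C\sqrt{(\ln \nu)/\kappa}}\ \le\ T^*(\kappa,\nu)\ \le\ C\,\nu\,e^{-c\sqrt{(\ln \nu)/\kappa}}.\tag{1}$$
In particular, the GD guarantee is optimal exactly when $\ln\nu=O(\kappa)$. At the other extreme:

> *For a fixed kernel condition number $\kappa\ge\kappa_0$, the best possible speed-up exceeds every power of $\ln\nu$, but is smaller than every positive power of $\nu$.*

**Lipschitz continuity $\Longrightarrow$ acceleration.** After a stretch of descent we try to continue along its chord. If this fails, Lipschitz continuity forces the next stretch to have a different velocity. The combined chord is then shorter relative to the progress made, which cannot happen at every scale. Section 3 turns this into an algorithm.

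**Why the acceleration is not polynomial.** The usual hard functions are sums of $T$ chained terms, and their gradients can have norm of order $\sqrt T$. In Section 4 we replace the sum by a variational potential with a bounded gradient, for any $T$. Its range grows only by a factor $e^{O(\sqrt{\ln T})}$.

**Stationary points.** Section 5 shows that (1) also describes the search for an $\epsilon$-stationary point of a Lipschitz, smooth function.

### 1.1 Related work

For systems with a non-degenerate Jacobian, the methods of Nesterov [11] and of Polyak and Tremba [12] have a global phase of $O(\nu)$ steps. Yudin and Gasnikov [15] prove a matching $\Omega(\nu)$ bound for methods of Gauss–Newton type; see also the work of Shi and Wang discussed there. GD is likewise optimal for general PL functions [16] and for stationary points of smooth functions [2]. None of these lower bounds restricts $\kappa$, and the instance in [2] has $\kappa$ of order $\nu$. The chain in Kornowski's non-smooth lower bound [6] also has a Lipschitz bound that grows with its length. Acceleration under PL is known with further geometric assumptions, e.g. [3]. Our upper bound uses only the hypotheses of [9], and our lower bound is $\nu^{1-o(1)}$ even for constant $\kappa$.

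Several ingredients are borrowed. Extrapolation along a chord is the pattern move of Hooke and Jeeves [4]. The principle that efficient paths are nearly straight at most scales is familiar from [1, 5]. Gated chains, random rotations and radial confinement come from [2, 14], and a hidden escape channel appears in [7]. Our smoothing is of Lasry–Lions type [8], and the Cauchy–Schwarz step in Lemma 1 is the one behind Moser's inequality [10]. The new ingredients are the score analysis of Section 3 and the potential of Section 4.1.

## 2 Notation and basic definitions

Norms are Euclidean, $u_+=\max(u,0)$, and $c,C$ denote positive absolute constants that may change from line to line. The tangent kernel is $K(w)=D\mathcal F(w)D\mathcal F(w)^T$. The map $\mathcal F$ is $\beta$-smooth if
$$\|\mathcal F(w+d)-\mathcal F(w)-D\mathcal F(w)d\|\le\tfrac\beta2\|d\|^2\quad\text{for all }w,d.$$

We normalize the $\mu$-PL\* condition as $\frac12\|\nabla\mathcal L\|^2\ge\mu\mathcal L$, as in the proofs of [9]. It says that $\|\mathcal F(w)-y\|$ has gradient norm at least $\sqrt\mu$ wherever it is non-zero. It is implied by uniform conditioning, $\lambda_{\min}(K)\ge\mu$.

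**Definition 1 (Admissible system).** A system with initial residual $r>0$ is *admissible* if $\mathcal F$ is $L$-Lipschitz and $\beta$-smooth, and $\mathcal L$ is $\mu$-PL\* in $B(w_0,2Lr/\mu)$. The dimensions are arbitrary. Necessarily $\kappa\ge1$.

**Definition 2 (Complexity).** An algorithm knows $L,\beta,\mu,r,y,w_0$, and a query at $w$ returns $\mathcal F(w)$ and $D\mathcal F(w)$. The number $T^*(\kappa,\nu)$ is the least $T$ for which some randomized algorithm has the following property. On every admissible system, with probability at least $1/2$, one of its first $T$ queries has residual at most $r/2$.

By rescaling $w$ and $\mathcal F$, this number depends only on $\kappa$ and $\nu$.

## 3 PL\* systems can be solved faster than the gradient descent rate

**Theorem 1 (PL\* + Lipschitz continuity $\Rightarrow$ acceleration).** *Let $\nu\ge\kappa$. A deterministic algorithm, using only values and gradients of $\mathcal L$, halves the residual of every admissible system within $C\nu e^{-c\sqrt{(\ln\nu)/\kappa}}$ queries. For $0<\epsilon\le1/2$, it reaches residual $\epsilon r$ within*
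$$C\Big(\nu e^{-c\sqrt{(\ln\nu)/\kappa}}+\kappa\ln(1/\epsilon)\Big)$$
*queries.*

We deduce this from a statement about scalar functions.

**Proposition 1 (Multi-scale descent).** *Let $f$ be $G$-Lipschitz, $G\ge1$, and differentiable above a target level $f_*$. Suppose that $f(w_0)-f_*\le Nh$, where $N\ge1$ and $h>0$. Put*
$$\mathcal K=\{w:\|w-w_0\|\le2(f(w_0)-f(w))\}.$$
*Call $w$ terminal if $f(w)\le f_*$ or $\|\nabla f(w)\|<1$. Assume that from each non-terminal $w\in\mathcal K$, a step of length $h$ along $-\nabla f(w)$ decreases $f$ by at least $7h/8$. Then a terminal point of $\mathcal K$ can be found within $CNe^{-c\sqrt{\ln N}/G}$ queries.*

### 3.1 Extrapolation at every scale

Let $J=\lfloor\log_8N\rfloor$. If $J<G^2$, plain gradient steps already give the claimed bound. So assume $J\ge G^2$, and for $0\le j\le J$ set
$$\delta=\frac1{30000\,G\sqrt J},\qquad A=2+2J\delta,\qquad s_j=\frac12-\frac j{4J},\qquad S_j=\frac{Jh}4(2+\delta)^j.$$

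A *move* $w\to w'$ has progress $p=f(w)-f(w')$ and displacement $d=w'-w$. If $p>0$, its velocity is $v=d/p$ and its *$j$-score* is
$$p-s_j\|d\|^2/p=p\,(1-s_j\|v\|^2).$$
If $p\le0$, the score is $-\infty$. For fixed $d$ the score increases with $p$. A move with positive score has $\|v\|<2$, so it cannot leave $\mathcal K$. For two consecutive moves with positive progress, expanding the square gives
$$\text{score of the combined move}=\text{sum of the scores}+s_j\frac{p_1p_2}{p_1+p_2}\|v_1-v_2\|^2.\tag2$$

The procedure $\mathrm{Run}_0$ takes $J$ gradient steps of length $h$. The procedure $\mathrm{Run}_{j+1}$, started at $w$, does the following.

1. Call $\mathrm{Run}_j$, reaching $w_1$ with velocity $v_1$.
2. Put $a=S_j/(20G)$ and query $w_1+ia\,v_1$ for $i=1,\dots,\lceil20GA\rceil$. If the move from $w$ to one of these points has $j$-score at least $\frac54S_j$, jump to that point.
3. Call $\mathrm{Run}_j$ from the current point.

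The algorithm repeats $\mathrm{Run}_J$ and stops as soon as the current point is terminal.

**Proof of Proposition 1.** We show by induction that $\mathrm{Run}_j$, started in $\mathcal K$, keeps the current point in $\mathcal K$, and that a completed call has $j$-score at least $S_j$. For $j=0$ each step stays in $\mathcal K$, and the score is at least $Jh(\frac78-\frac12\cdot\frac87)\ge S_0$.

For the inductive step, write $S=S_j$ and $s=s_j$. Membership in $\mathcal K$ follows because all completed calls and accepted jumps give moves of positive score. We must show that the $(j+1)$-score is at least $(2+\delta)S$.

**Step 1. Jumps and long moves.** If a jump occurs, or either call has $j$-score at least $(1+\delta)S$, then (2) and $s_{j+1}<s_j$ suffice. Otherwise the two calls are consecutive moves $w\to w_1\to w_2$ with $j$-scores $\sigma_1,\sigma_2\in[S,(1+\delta)S]$.

Passing from $s_j$ to $s_{j+1}$ raises the score of move $i$ by at least $(p_i-\sigma_i)/(2J)$. This is at least $\delta S$ if $p_i\ge AS$. We may therefore assume $p_1,p_2\le AS$.

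**Step 2. A failed extrapolation forces a change of velocity.** Suppose that $p_2\|v_1-v_2\|\le a$. Choose a tested value $t=ia\in[p_2,p_2+a]$. The point $w_1+tv_1$ lies within $3a$ of $w_2$.

Put $P=p_1+t\ge2S$. The move from $w$ to that point has displacement $Pv_1$ and progress at least $P-e$, where $e=4Ga=S/5$. We have $P^2/(P-e)\le P+2e$, $s\|v_1\|^2\le1$, and
$$s\,\big|\|v_1\|^2-\|v_2\|^2\big|\le2\|v_1-v_2\|.$$
Its $j$-score is therefore at least
$$(p_1+p_2)(1-s\|v_1\|^2)-3e\ \ge\ \sigma_1+\sigma_2-2a-3e\ \ge\ 1.3\,S.$$
A jump would then have occurred. Hence $\|v_1-v_2\|>S/(20Gp_2)$.

**Step 3. A change of velocity raises the score.** Let $p=\min(p_1,p_2)$. We claim that $\|v_1-v_2\|\ge S/(40Gp)$. If $p_1\ge p_2/2$, this follows from Step 2. Otherwise it follows from
$$2\|v_1-v_2\|\ge s(\|v_2\|^2-\|v_1\|^2)=\frac{\sigma_1}{p_1}-\frac{\sigma_2}{p_2}\ge\frac S{4p_1}.$$
The last term of (2) is thus at least
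$$\frac14\cdot\frac p2\cdot\frac{S^2}{1600G^2p^2}\ge\frac S{12800\,G^2A}\ge\delta S,$$
because $\delta G^2A\le2/30000+2/30000^2$. This completes the induction.

**Step 4. Counting queries.** Since $\lceil20GA\rceil\le42J$, one call of $\mathrm{Run}_J$ costs at most $43J2^J$ queries. Each completed call decreases $f$ by at least $S_J$, and $S_J\le8^Jh\le Nh$. So at most $2Nh/S_J$ calls are started. The total cost is at most
$$1+344N(1+\delta/2)^{-J}\le CNe^{-c\sqrt{\ln N}/G}.\qquad\square$$

### 3.2 Proof of Theorem 1

Take $f=\|\mathcal F-y\|/\sqrt\mu$ and $G=\sqrt\kappa$. Phase $i\ge0$ starts with residual at most $r_i=2^{-i}r$. It applies Proposition 1 from the current point, with
$$f_*=\frac{r_i}{2\sqrt\mu},\qquad h=\frac{\sqrt\mu}{4(2L^2/r_i+\beta)},\qquad N_i=4\kappa+2^{1-i}\nu.$$

By the triangle inequality, the sets $\mathcal K$ of successive phases are nested. They lie in $B(w_0,2r/\sqrt\mu)\subset B(w_0,2Lr/\mu)$, so $\|\nabla f\|\ge1$ on them wherever $f>0$. From a point there with residual $R>r_i/2$, a gradient step of length $h$ gives residual at most
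$$\sqrt{R^2-2hR\sqrt\mu+h^2L^2}+\frac{\beta h^2}2\ \le\ R-h\sqrt\mu+\frac{h^2}2\Big(\frac{L^2}R+\beta\Big)\ \le\ R-\frac78h\sqrt\mu.$$
Proposition 1 therefore reaches residual $r_i/2$ within $C\phi(N_i)$ queries, where $\phi(N)=Ne^{-c\sqrt{(\ln N)/\kappa}}$.

For $1\le N'\le N$,
$$\phi(N')/\phi(N)\le (N'/N)\,e^{c\sqrt{\ln(N/N')}}\le C\sqrt{N'/N}.$$
Hence a phase with $2^{-i}\nu\ge\kappa$ costs at most $C2^{-i/2}\phi(\nu)$. Every other phase costs $O(\kappa)$. Summing proves the theorem. $\square$

## 4 Uniform conditioning does not allow polynomial acceleration

The gain in Theorem 1 has the right order in the exponent, even under stronger assumptions.

**Theorem 2 (Lower bound).** *There is an absolute constant $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, $\nu\ge1$, and $T\le c\nu e^{-C\sqrt{(\ln\nu)/\kappa}}$. For all sufficiently large $m$ there is a random map $\mathcal F:\mathbb R^m\to\mathbb R$ such that:*

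*(a) $\mathcal F(0)=0$, $\nabla\mathcal F$ is $\beta$-Lipschitz, and $\mu\le K(w)\le L^2$ for all $w\in\mathbb R^m$.*

*(b) For every randomized algorithm, with probability at least $0.99$, its first $T$ queries all satisfy $\mathcal F(w)<r/2$.*

Taking $w_0=0$ and $y=r$ gives the lower bound in (1).

**Remark 1.** The proof applies to any oracle whose answer depends only on $\mathcal F$ near the query point. The result extends to every $n$ by appending equations $\sqrt\mu\,w'_i=0$ in new variables.

### 4.1 A potential with a controlled gradient

Fix $G\ge1$ and an integer $T\ge1$. Put
$$J=\max(7,\lceil\log_2T\rceil),\qquad\Lambda=48e^{\sqrt J/G}.$$
Then $\Lambda^2\le8^J$, so $\Lambda^2T\le16^J$.

**Proposition 2 (Potential).** *There is a function $H:\mathbb R^T\to[0,\Lambda T]$ with $12$-Lipschitz gradient such that, for all $z\in[0,\infty)^T$:*

*(a) $\|\nabla H(z)\|\le8G$;*

*(b) $0\le\partial_kH(z)\le4z_k$ and $z_k\partial_kH(z)\le2\Lambda$ for every $k$;*

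*(c) $\|\nabla H(z)\|\ge1/11$ whenever some $z_k$ lies in $[1/8,1/2]$.*

The idea is to give coordinate $k$ a reward $\chi(z_k^2)\le\Lambda$, and to choose the profile $\chi$ by minimizing the total reward plus a penalty. The squared gradient norm is proportional to the rate at which the reward falls under the Hopf–Lax flow of $\chi$. At a minimizer this rate is balanced by the growth of the penalty. It therefore suffices to design a penalty that grows at a controlled rate.

**Profiles.** Let $\mathcal X$ be the set of concave functions $\chi$ on $[0,\infty)$ with $0\le\chi(b)\le\min(b,\Lambda)$. These functions are non-decreasing and $1$-Lipschitz. The set $\mathcal X$ is convex, and compact under locally uniform convergence. Each $\chi$ is the infimum of the lines $b/s+\rho$ lying above it, with $s\in[1,\infty]$ and $\rho\ge0$.

Define $Q_0\chi=\chi$ and
$$(Q_t\chi)(z^2)=\min_{x\in\mathbb R}\big[\chi(x^2)+(z-x)^2/t\big],\qquad t>0.$$
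The operator $Q_t$ commutes with infima and sends $b/s+\rho$ to $b/(s+t)+\rho$. Hence $(Q_t)$ is a semigroup on $\mathcal X$. If $\varphi\in[0,1]$ is a supergradient of $\chi$ at $b$, its supporting line gives
$$Q_u\chi(b)\le\chi(b)-\frac{u\,b\varphi^2}{1+u}.\tag3$$

**The penalty.** Define
$$E_0(\chi)=G^2\sup_{0\le a_1\le\dots\le a_J}\sum_{j=1}^J\big(2\cdot4^ja_j-a_j^2\,\chi(16^j)\big),\qquad E(\chi)=\sup_{t\ge0}\big[E_0(Q_t\chi)-16G^2t\big].$$
The first supremum is attained when $\chi\not\equiv0$. Since $\chi\mapsto Q_t\chi(b)$ is concave and continuous, $E$ is convex and lower semicontinuous. Also,
$$\frac{G^216^J}{\chi(16^J)}\le E_0(\chi)\le\frac{2G^216^J}{\chi(16^J)}.\tag4$$
For the lower bound, take only $a_J$ non-zero. For the upper bound, use $\sum_j4^ja_j\le\frac434^Ja_J$.

**Lemma 1 (The penalty grows).** *If $\zeta\in\mathcal X$, $\zeta(16^J)\ge\Lambda/3$ and $0\le u\le1$, then $E_0(Q_u\zeta)\ge E_0(\zeta)+u/450$.*

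*Proof.* Let $\psi_j=\zeta(16^j)$, and let $(a_j)$ attain $E_0(\zeta)$. Every supergradient at $16^j$ is at least $(\psi_{j+1}-\psi_j)/(15\cdot16^j)$. By (3),
$$E_0(Q_u\zeta)-E_0(\zeta)\ge\frac{uG^2}{450}D,\qquad D=\sum_{j<J}\Big(\frac{a_j(\psi_{j+1}-\psi_j)}{4^j}\Big)^2.$$
It remains to show that $D\ge G^{-2}$.

Suppose first that the $a_j$ are strictly increasing. Optimality then gives $a_j=4^j/\psi_j$. Since $\psi_1\le16$, the Cauchy–Schwarz inequality yields
$$D=\sum_{j<J}\Big(\frac{\psi_{j+1}}{\psi_j}-1\Big)^2\ge\frac1J\Big(\ln\frac{\psi_J}{\psi_1}\Big)^2\ge\frac1J\Big(\ln\frac\Lambda{48}\Big)^2=G^{-2}.$$

Otherwise, take a maximal block $a_i=\dots=a_j=a$ with $i<j$. Raising $a_j$ is feasible, so $a\psi_j\ge4^j$, and in particular $a>0$. Lowering $a_i,\dots,a_{j-1}$ together is then feasible, so $a\psi_{j-1}\le\sum_{l<j}4^l\le\frac434^{j-1}$. Term $j-1$ of $D$ is therefore at least $(8/3)^2$. $\square$

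**Lemma 2 (Truncation is cheap).** *Let $\zeta\in\mathcal X$ be non-zero with $\zeta(b)\le b/\tau$, where $\tau\ge1$. For $0<u\le1/3$, the profile $\bar\zeta(b)=\min(\zeta(b),b/(\tau+u))$ satisfies $E_0(\bar\zeta)\le E_0(\zeta)+10G^2u$.*

*Proof.* The ratio $\zeta(b)/b$ is non-increasing. So the indices with $\bar\zeta(16^j)<\zeta(16^j)$ form an initial segment $j\le i$, which we may assume is non-empty.

Let $(a_j)$ attain $E_0(\bar\zeta)$, and put $Y^2=\sum_{j\le i}16^ja_j^2$. Replacing $a_1,\dots,a_i$ by zero is feasible, so
$$\frac{Y^2}{\tau+u}\le2\sum_{j\le i}4^ja_j\le\frac83\,4^ia_i\le\frac83Y.$$
Using the same $(a_j)$ in $E_0(\zeta)$ gives
$$E_0(\bar\zeta)-E_0(\zeta)\le G^2Y^2\Big(\frac1\tau-\frac1{\tau+u}\Big)\le\frac{64}9G^2u\,\frac{\tau+u}\tau\le10G^2u.\qquad\square$$

**Lemma 3 (Optimal profiles).** *Let $b_1,\dots,b_T\ge0$, and let $\chi$ minimize $\sum_k\chi(b_k)+E(\chi)$ over $\mathcal X$. Let $\varphi_k\in[0,1]$ be any supergradient of $\chi$ at $b_k$. Then $\sum_kb_k\varphi_k^2\le16G^2$. If $\chi(4)\le3$, then also $\sum_kb_k\varphi_k^2\ge1/450$.*

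*Proof.* **Step 1. The optimal profile is large at $16^J$.** Let $\chi_*(b)=\min(b,\Lambda)$, so that $Q_t\chi_*(b)=\min(b/(1+t),\Lambda)$. By (4), $E_0(Q_t\chi_*)\le2G^2(t+16^J/\Lambda)$, and hence $E(\chi_*)\le2G^216^J/\Lambda$. Minimality gives
$$E_0(\chi)\le E(\chi)\le\Lambda T+E(\chi_*)\le3G^216^J/\Lambda.$$
By (4) again, $\chi(16^J)\ge\Lambda/3$.

**Step 2. Upper bound.** The semigroup property gives $E(Q_u\chi)\le E(\chi)+16G^2u$. By minimality and (3),
$$\frac u{1+u}\sum_kb_k\varphi_k^2\le16G^2u.$$
Divide by $u$ and let $u\to0$.

**Step 3. Lower bound.** Assume $\chi(4)\le3$ and let $0<u\le1/3$. We run the flow backwards by setting
$$\tilde\chi(b)=\inf\Big[\frac b{\max(s-u,1)}+\rho\Big],$$
where the infimum is over all lines $b/s+\rho$ above $\chi$, with $s\ge1$. Then $\tilde\chi\in\mathcal X$, and
$$Q_u\tilde\chi(b)=\min\Big(\chi(b),\frac b{1+u}\Big),\qquad\tilde\chi(b_k)\le\chi(b_k)+\frac{u\,b_k\varphi_k^2}{1-u}.\tag5$$

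We bound each term of the supremum defining $E(\tilde\chi)$. For $t\ge u$, (5) gives $Q_t\tilde\chi(b)=\min(Q_{t-u}\chi(b),b/(1+t))$. Lemma 2, with $\zeta=Q_{t-u}\chi$ and $\tau=1+t-u$, yields
$$E_0(Q_t\tilde\chi)-16G^2t\le E(\chi)-6G^2u.$$

For $t<u$, put $\zeta=Q_t\tilde\chi$. We have $\chi(b)\le3b/4\le b/(1+u)$ for $b\ge4$. By (5), $Q_{u-t}\zeta$ therefore agrees with $\chi$ at every $16^j$. In particular $\zeta(16^J)\ge\Lambda/3$, and Lemma 1 gives
$$E_0(\zeta)-16G^2t\le E_0(\chi)-\frac{u-t}{450}-16G^2t\le E(\chi)-\frac u{450}.$$

Thus $E(\tilde\chi)\le E(\chi)-u/450$. Minimality and (5) imply $\frac u{1-u}\sum_kb_k\varphi_k^2\ge u/450$. Divide by $u$ and let $u\to0$. $\square$

**Proof of Proposition 2.** Define
$$P(x)=\min_{\chi\in\mathcal X}\Big[\sum_k\chi(x_k^2)+E(\chi)\Big]-\min_{\mathcal X}E,\qquad H(z)=\max_{x\in\mathbb R^T}\big[P(x)-2\|x-z\|^2\big].$$
Both functions take values in $[0,\Lambda T]$. The representation by lines shows that $\chi(x_k^2)-x_k^2$ is concave in $x_k$. So $2\|x\|^2-P(x)$ is $2$-strongly convex, and $H(z)+2\|z\|^2$ is its convex conjugate at $4z$. The maximizer $x=x(z)$ is therefore unique and $2$-Lipschitz in $z$. It follows that $\nabla H(z)=4(x-z)$ is $12$-Lipschitz.

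The function $\sum_k\chi(x_k^2)+E(\chi)-2\|x-z\|^2$ is concave and continuous in $x$, and convex and lower semicontinuous in $\chi$. By Sion's minimax theorem [13], a real-valued function with these properties on a product of compact convex sets has a saddle point. We apply this on the product of a large ball and $\{E\le\min E+\Lambda T\}$. These sets contain all maximizers in $x$ and all minimizers in $\chi$, respectively.

At the saddle point $(x,\chi)$ we have $x=x(z)$, and Lemma 3 applies with $b_k=x_k^2$. Optimality in $x_k$ provides supergradients $\varphi_k\in[0,1]$ such that
$$\partial_kH(z)=4(x_k-z_k)=2\varphi_kx_k.$$
For $z\ge0$ this gives $z_k\le x_k\le2z_k$. Together with $\varphi_kb_k\le\chi(b_k)\le\Lambda$, it proves (b).

Since $\|\nabla H\|^2=4\sum_kb_k\varphi_k^2$, Lemma 3 proves (a), and also (c) when $\chi(4)\le3$. Suppose instead that $\chi(4)>3$ and $z_k\in[1/8,1/2]$. Then $b_k\le1$, so $\varphi_k\ge(\chi(4)-\chi(1))/3\ge2/3$. Hence $\partial_kH\ge1/6$. $\square$

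### 4.2 From the potential to a hard system

Property (c) says that one newly discovered coordinate is enough to keep the gradient large. We can thus reveal the coordinates one at a time.

**Proposition 3 (Hidden chain).** *There is an absolute constant $C_0\ge1$ such that, for all sufficiently large $m$, there is a random function $\Psi:\mathbb R^m\to\mathbb R$ with the following properties.*

*(a) $\Psi(0)=0$, $\nabla\Psi$ is $C_0$-Lipschitz, and $1\le\|\nabla\Psi\|\le C_0G$ everywhere.*

*(b) For every randomized algorithm, with probability at least $0.99$, its first $T$ queries all satisfy $\Psi\le200\Lambda T$.*

The proof is in Appendix A.

**Proof of Theorem 2.** Put $\kappa_0=C_0^2$ and $G=\sqrt\kappa/C_0$, and define
$$\mathcal F(w)=\frac{C_0\mu}\beta\,\Psi\Big(\frac{\beta w}{C_0\sqrt\mu}\Big).$$
Part (a) is immediate. Part (b) holds as soon as $400C_0\Lambda T<\nu$. For $T\le\nu$ we have $\Lambda\le Ce^{C\sqrt{(\ln\nu)/\kappa}}$, so this inequality follows from the assumed bound on $T$. $\square$

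## 5 The same rate governs stationary points of Lipschitz smooth functions

Let $f$ be $L$-Lipschitz with $\beta$-Lipschitz gradient and $f(w_0)-\inf f\le\Delta$. GD finds a point with $\|\nabla f\|<\epsilon$ in $O(\beta\Delta/\epsilon^2)$ steps, and this is optimal when $L$ is unrestricted [2]. Our results determine the effect of $L$.

**Theorem 3 (Stationary points).** *Let $\nu=\beta\Delta/\epsilon^2\ge1$ and $\kappa=L^2/\epsilon^2\ge\kappa_0$. In unrestricted dimension, both the deterministic and the randomized query complexity of finding $w$ with $\|\nabla f(w)\|<\epsilon$ satisfy the bounds (1).*

*Proof.* For the upper bound, apply Proposition 1 to $f/\epsilon$ with $G=\sqrt\kappa$, $h=\epsilon/(4\beta)$ and $N=8\nu$. Take the target level $(f(w_0)-2\Delta)/\epsilon$. It cannot be reached, so the terminal point has a small gradient.

The lower bound is trivial if $\nu<2\kappa_0$. Otherwise put $\kappa'=\min(\kappa,\nu/2)$. Take $\mathcal F$ from Theorem 2 with $\mu=\epsilon^2$, Lipschitz constant $\epsilon\sqrt{\kappa'}$, smoothness $\beta/2$ and $r=\Delta$.

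Let $\theta(u)=u$ for $u\le\Delta/2$. Let $\theta'$ decrease linearly to zero on $[\Delta/2,3\Delta/2]$ and vanish afterwards. Then $f=-\theta\circ\mathcal F$ is $L$-Lipschitz and has gap at most $\Delta$. Its gradient has Lipschitz constant at most $\beta/2+\epsilon^2\kappa'/\Delta\le\beta$.

Where $\mathcal F<\Delta/2$, we have $f=-\mathcal F$ locally and $\|\nabla f\|\ge\epsilon$. The claim follows from Theorem 2(b) and $\sqrt{(\ln\nu)/\kappa'}\le\sqrt{(\ln\nu)/\kappa}+1$. $\square$

## 6 Concluding remarks

**Linear and non-linear acceleration.** For linear systems, acceleration replaces the condition number by its square root. Theorem 2 rules out every bound $O(\kappa_{\mathcal F}^{\alpha})$ with $\alpha<1$ for non-linear systems. This remains true with full Jacobians and a kernel condition number bounded by an absolute constant.

**Size of the gain.** We have not optimized the constants, and the speed-up in Theorem 1 is asymptotic. Its role is to identify the complexity of the problem class. We make no claim of a practical advantage.

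**Remaining ranges.** The lower bound requires $\kappa\ge\kappa_0$. We do not know whether polynomial acceleration becomes possible when $\kappa$ is close to $1$. We also do not claim that the term $\kappa\ln(1/\epsilon)$ in Theorem 1, which comes from the nearly linear phases, is optimal.

## References

[1] S. Bates, W. B. Johnson, J. Lindenstrauss, D. Preiss, G. Schechtman. Affine approximation of Lipschitz functions and nonlinear quotients. *Geom. Funct. Anal.* 9, 1999.

[2] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.

[3] J. Hermant. Acceleration for Polyak–Łojasiewicz functions with a gradient aiming condition. arXiv:2602.10022.

[4] R. Hooke, T. A. Jeeves. "Direct search" solution of numerical and statistical problems. *J. ACM* 8, 1961.

[5] P. W. Jones. Rectifiable sets and the traveling salesman problem. *Invent. Math.* 102, 1990.

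[6] G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780.

[7] G. Kornowski, O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. arXiv:2104.06763.

[8] J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.* 55, 1986.

[9] C. Liu, L. Zhu, M. Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. arXiv:2003.00307.

[10] J. Moser. A sharp form of an inequality by N. Trudinger. *Indiana Univ. Math. J.* 20, 1971.

[11] Yu. Nesterov. Modified Gauss–Newton scheme with worst case guarantees for global performance. *Optim. Methods Softw.* 22, 2007.

[12] B. Polyak, A. Tremba. Solving underdetermined nonlinear equations by Newton-like method. arXiv:1703.07810.

[13] M. Sion. On general minimax theorems. *Pacific J. Math.* 8, 1958.

[14] B. Woodworth, N. Srebro. Lower bound for randomized first order convex optimization. arXiv:1709.03594.

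[15] N. Yudin, A. Gasnikov. Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355.

[16] P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. arXiv:2212.13551.

## Appendix A. Proof of Proposition 3

**Step 1. A chain on $\mathbb R^T$.** Fix two smooth functions:

- $\alpha$ is non-decreasing, equal to $0$ on $(-\infty,1/16]$ and to $1$ on $[1/8,\infty)$;
- $\gamma$ equals $5/4$ on $(-\infty,1/8]$ and $0$ on $[6,\infty)$, with $-1/2\le\gamma'\le0$.

With the convention $x_0=1$, define
$$\xi_k(x)=x_k-1+\alpha(x_{k-1})\gamma(x_k),\qquad z_k=(\xi_k)_+,$$
$$W(x)=\Big(1+\sum_k(-x_k-\tfrac1{16})_+^2\Big)^{1/2}-1,\qquad U(x)=H(z)-W(x).$$
Then $U\le\Lambda T$ and $U(0)\ge0$.

Since $\partial_kH$ vanishes when $z_k=0$, the function $\xi\mapsto H(\xi_+)$ has the $12$-Lipschitz gradient $\nabla H(\xi_+)$. Therefore
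$$\partial_kU=\big(1+\alpha(x_{k-1})\gamma'(x_k)\big)\partial_kH+\alpha'(x_k)\gamma(x_{k+1})\,\partial_{k+1}H+(-\partial_kW),\tag6$$
where the middle term is absent for $k=T$. All three terms are non-negative, and the first is at least $\frac12\partial_kH$. We record four properties of $U$.

*(i) $\|\nabla U\|\le CG$, and $\nabla U$ is $C$-Lipschitz.* The matrix $D\xi$ is bidiagonal with bounded entries, and both $W$ and $\nabla W$ are $1$-Lipschitz. The only remaining contribution to the derivative of $\nabla U$ is $\sum_k\partial_kH\,\nabla^2\xi_k$. Here $\nabla^2\xi_k=0$ unless $x_k<6$, in which case $\partial_kH\le4z_k\le28$. So this matrix is tridiagonal with bounded entries.

*(ii) If $x_T<1/8$, then $\|\nabla U\|\ge1/22$.* Let $k$ be the first index with $x_k<1/8$. If $x_k\ge-1/8$, then $z_k=x_k+1/4\in[1/8,3/8]$, and Proposition 2(c) applies. Otherwise $\|\nabla W\|\ge1/17$. In both cases (6) gives the claim.

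*(iii) $\langle\nabla U(x),x\rangle\le B:=CT(\Lambda+G)$.* Multiply (6) by $x_k$. Since $x_k\le z_k+1$, the first term contributes at most $2\Lambda+8G$. The second contributes at most $CG$, and the third at most $0$.

*(iv) If $|x_j|<1/16$ for all $j\ge i$, then $U(x)=U(x_1,\dots,x_i,0,\dots,0)$.* At both points $z_k=0$ for $k>i$, and these coordinates do not contribute to $W$.

**Step 2. Embedding in $\mathbb R^m$.** Choose $M\le CG$ with $\|\nabla U\|\le M-1$. Put $R=200(2B+6M^2)$ and $\eta=1/(32MR)$. We use three auxiliary functions.

- $\pi(w)=R\,\varrho(\|w\|/R)\,w/\|w\|$, with $\pi(0)=0$. Here $\varrho$ is a fixed smooth, concave, non-decreasing function with $\varrho(t)=t$ on $[0,1]$ and $\varrho\le2$. Thus $\pi$ is bounded and $1$-Lipschitz, it is the identity on $B(0,R)$, and $D\pi$ is $C/R$-Lipschitz.
- $\vartheta$ vanishes on $[0,R/2]$. Its derivative rises linearly from $0$ to $M$ on $[R/2,R]$ and equals $M$ afterwards.
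- $\omega(0)=0$ and $\omega'(q)=\min\big(16(q-\frac1{16})_+,\,3M\big)$.

Let $V=(v_1,\dots,v_T)$ be a uniformly random orthonormal frame in $\mathbb R^m$. Define
$$q(w)=\langle v_T,w\rangle-\eta\vartheta(\|w\|),\qquad\Phi(w)=U(V^{\mathsf T}\pi(w))-\vartheta(\|w\|)+\omega(q(w)),$$
and $\Psi=200(\Phi-\Phi(0))$. By (i) and $R\ge M$, we have $\|\nabla\Phi\|\le CG$, and $\nabla\Phi$ is $C$-Lipschitz.

**Step 3. The gradient is bounded below.** Let $g$ be the gradient of the first term of $\Phi$, so $\|g\|\le M-1$. Then
$$\nabla\Phi=g+\omega'v_T-(1+\eta\omega')\,\vartheta'\,\frac w{\|w\|},\qquad0\le\eta\omega'\le1.$$
We show that $\|\nabla\Phi\|\ge1/200$ in three cases.

*Case 1: $\omega'=3M$.* Then $\|\nabla\Phi\|\ge3M-(M-1)-2M=1$.

*Case 2: $\omega'<3M$ and $\vartheta'\ge1/100$.* Then $q<M$ and $\|w\|\ge R/2$. Convexity gives $\vartheta(t)\le t\vartheta'(t)$, so the radial derivative of $\omega\circ q$ is at most $\omega'q/\|w\|\le6M^2/R$. If $\|w\|\le R$, the radial component of $g$ is at most $2B/R$ by (iii). If $\|w\|\ge R$, it is at most $M-1=\vartheta'-1$. Either way, the radial derivative of $\Phi$ is at most $-1/200$.

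*Case 3: $\vartheta'<1/100$.* Then $\|w\|<R$, so $g=V\nabla U(x)$ with $x=V^{\mathsf T}w$, and $\eta\vartheta\le1/32$. Either $x_T<1/8$ and (ii) applies, or $q\ge3/32$ and $\omega'\ge1/2$. Since $\nabla U$ has non-negative entries, $\|g+\omega'v_T\|\ge1/22$. Hence $\|\nabla\Phi\|\ge1/22-2/100>1/200$.

This proves part (a).

**Step 4. Each query reveals at most one direction.** Define
$$\Phi_i(w)=U\big(\langle v_1,\pi(w)\rangle,\dots,\langle v_i,\pi(w)\rangle,0,\dots,0\big)-\vartheta(\|w\|).$$
Since $\Phi(0)=U(0)$ is deterministic, querying $\Psi$ is equivalent to querying $\Phi$. Consider an auxiliary run of the algorithm in which query $i$ is answered using $\Phi_i$. Its query $w_i$ depends only on the random seed and on $v_1,\dots,v_{i-1}$. Conditionally on these, each $v_j$ with $j\ge i$ is uniform on the unit sphere of a subspace of dimension at least $m-T$.

The vectors $\pi(w)$ and $w/(1+16\eta\vartheta(\|w\|))$ are bounded uniformly in $w$ and $m$. By Chebyshev's inequality and a union bound, for large $m$ the following holds with probability at least $0.99$:
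$$|\langle v_j,\pi(w_i)\rangle|<\tfrac1{16}\quad(1\le i\le j\le T),\qquad q(w_i)<\tfrac1{16}\quad(1\le i\le T).$$

On this event, (iv) shows that $\Phi=\Phi_i$ in a neighborhood of $w_i$. By induction on $i$, the auxiliary run coincides with the true run. Moreover $\Phi(w_i)=\Phi_i(w_i)\le\Lambda T$, while $\Phi(0)\ge0$. This proves part (b). $\square$
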